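# A Short Proof of the Optimality of Twice-Universal Simulation of Markov Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*— A Markov source of unknown order can be simulated from a training sequence by drawing uniformly among the sequences that share its estimated order and its type of that order. Martín, Merhav, Seroussi, and Weinberger showed that this scheme is asymptotically optimal. A short, self-contained proof of their direct and converse theorems is given, under the same hypotheses and with sharper error terms. It requires neither the size of Markov type classes nor the linear independence of their probabilities. The direct part rests on an inclusion between two sets, and the converse on a comparison of the exponents of two monomials.**

## I. Introduction

To simulate a random process is to convert fair random bits into a sample of that process. The case of a known probability law is classical [1], [2]. In universal simulation, introduced by Merhav and Weinberger [3], the law $P$ is seen only through a training sequence $X$. Variants for individual sequences and for limited delay appear in [4] and [5]. Here $X$ and the output $Y$ both have length $n$, random bits are unlimited, and there are two requirements:

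C1. The law $Q$ of $Y$ equals $P$, whichever source in the given family emitted $X$.

C2. Subject to this, the mutual information $I(X;Y)$ is minimal.

For Markov sources of known order $k$, the best scheme draws $Y$ uniformly from the type class $T_k(X)$, and its mutual information is the entropy $H(T_k(X))$ of the type [3]. For unknown order, Martín, Merhav, Seroussi, and Weinberger [6] proposed the following scheme:

a. Compute a penalized maximum-likelihood estimate $\hat k(X)$ of the order.

b. Output a uniformly chosen sequence that agrees with $X$ in this estimate and in its type of order $\hat k(X)$.

Their main result is that this scheme is asymptotically optimal. It attains $H(T_k(X))+o(1)$ while violating Condition C1 only on a set of exponentially small probability [6, Theorem 1]. With that tolerance, even a scheme that knows $k$ cannot go below $H(T_k(X))-o(1)$ [6, Theorem 2].

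The only proof known to us is the one in [6], and each half of it relies on a substantial fact about Markov types. The direct part shows that every class of the scheme fills almost all of a type class. This uses Whittle's counting formula [7], a bound on the cofactor in that formula [8], and Stirling's formula. The converse uses the same estimates together with the linear independence of the type probabilities [5]. For each typical type, it solves a linear system at nearby parameter values, and it disposes of the other types by large deviations.

In this paper, we prove both theorems without these tools. For the direct part, we observe that the sequences of a $k$-th order type class that do not overestimate the order all lie in one class of the scheme. For the converse, we observe that $Q(y)$ is a sum of nonnegative terms. If $Q(y)=P(y)$ for all sources, each term is at most $P(y)$, and letting one transition probability tend to zero shows that input and output have the same type. Fano's inequality then gives the bound.

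Several ingredients come from earlier work. That exact simulation must preserve the type was shown in [3] by linear independence; a general principle of this kind is the Koashi–Imoto theorem [9]. Seroussi and Weinberger [10, Lemma 1 and Corollary 1] pass from one generic parameter to all parameters in the study of random number generators, again by linear independence. From [6] we keep the arguments for Theorem 1(a) and for the overestimation bound, as well as the change of measure between nearby parameters. The individual sequence results of [6] are separate statements and are not treated here.

Section II fixes the notation and proves the lemmas. Section III proves the direct and converse theorems.

## II. Preliminaries

Let $\mathcal A$ be an alphabet of size $\alpha\ge2$. The letters $x,y,z$ denote sequences in $\mathcal A^n$, all preceded by the same fixed semi-infinite string. Logarithms are binary, $0\log0=0$, and $h$ is the binary entropy function.

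For a string $w$, let $n_x(w)$ count the occurrences of $w$ in $x$ that end at positions $1,\dots,n$. The *type class* $T_i(x)$ consists of the sequences that have the same counts as $x$ for all $w\in\mathcal A^{i+1}$. These classes form a partition $\mathcal T_i$ of $\mathcal A^n$. Since $n_x(w)=\sum_a n_x(aw)$, the partition $\mathcal T_i$ refines $\mathcal T_j$ for $j\le i$.

For a given $k$, let $\Theta$ be the set of all arrays of transition probabilities $\theta(a|s)$, with $a\in\mathcal A$ and *states* $s\in\mathcal A^k$. We view $\Theta$ as a convex body in $\mathbb R^{\alpha^k(\alpha-1)}$, and open sets and neighborhoods are relative to $\Theta$. The source with parameter $\theta$ is

$$P_\theta(x)=\prod_{s,a}\theta(a|s)^{n_x(sa)}.\tag{1}$$

We write $\mathcal P_k$ for the sources of this form that have no such representation of smaller order.

For $x\in T\in\mathcal T_i$, let $\hat P_T$ be the empirical Markov source of order at most $i$. Its transition probabilities are proportional to $n_x(sa)$, and are arbitrary at unvisited states. Let $\hat H_i(x)$ be the conditional entropy of the last symbol given the first $i$, under the distribution $n_x(\cdot)/n$ on $\mathcal A^{i+1}$. The empirical source maximizes the likelihood, so every source $P$ of order at most $i$ satisfies

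$$P(x)\le\hat P_T(x)=2^{-n\hat H_i(x)}.\tag{2}$$

By (1), a source of order at most $k$ is constant on each class in $\mathcal T_k$. Hence, for $X$ drawn from it,

$$H(T_k(X))=H(X)-\boldsymbol E\log|T_k(X)|.\tag{3}$$

The first lemma records two standard facts, the second of which is a form of Fano's inequality. Put $L_i=(n+1)^{\alpha^{i+1}}$.

*Lemma 1:*

(a) $\sum_x2^{-n\hat H_i(x)}\le|\mathcal T_i|\le L_i$.

(b) If $U$ takes at most $L$ values and equals a function of $V$ outside an event of probability $\epsilon$, then $H(U|V)\le h(\epsilon)+\epsilon\log L$.

*Proof.* The sum in Part (a) equals $\sum_{T\in\mathcal T_i}\hat P_T(T)$, and a type is a list of $\alpha^{i+1}$ integers between $0$ and $n$. For Part (b), let $J$ be the indicator of the event and use $H(U|V)\le H(J)+H(U|V,J)$. □

The next lemma takes the place of linear independence.

*Lemma 2:* If there is $c>0$ such that $cP_\theta(x)\le P_\theta(y)$ for all $\theta\in\Theta$, then $T_k(x)=T_k(y)$.

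*Proof.* Fix $s$ and $a$, and let $t=\theta(a|s)$ tend to zero while all other transition probabilities stay bounded away from zero. By (1), the two sides are of exact orders $t^{n_x(sa)}$ and $t^{n_y(sa)}$. Thus $n_x(sa)\ge n_y(sa)$ for all $s,a$. Both lists of counts sum to $n$, so they are equal. □

Given a penalty $f(n)>0$, the order estimate is

$$\hat k(x)=\arg\min_{i\ge0}\{\hat H_i(x)+\alpha^if(n)\},\tag{4}$$

where the smallest minimizer is taken (any fixed order of precedence would do). The scheme of [6] draws $Y$ uniformly from $\mathcal M(X)$, where

$$\mathcal M(x)=\{z\in T_{\hat k(x)}(x):\hat k(z)=\hat k(x)\}.$$

The sets $\mathcal M(x)$ partition $\mathcal A^n$. The following inclusion takes the place of all estimates of their size.

*Lemma 3:* Let $G=\{x:\hat k(x)\le k\}$. For every $x\in G$, we have $T_k(x)\cap G\subseteq\mathcal M(x)$.

*Proof.* Let $z\in T_k(x)\cap G$. For both $x$ and $z$, the minimization (4) can be restricted to $i\le k$. In that range the two sequences have the same types, and hence the same values of $\hat H_i$. So they have the same estimate and the same type of that order. □

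For $P\in\mathcal P_k$, the probabilities of overestimating and underestimating the order are

$$P_{\rm o/e}(n)=P(\hat k(X)>k),\qquad P_{\rm u/e}(n)=P(\hat k(X)<k).$$

Their decay is a familiar fact of order estimation (cf. [6], [11], [12]). It is not used in the proof of either theorem, but it turns the bounds of Theorem 1 into asymptotic statements, so we include a proof. Call $P$ *irreducible* if the states reachable from the initial state can all be reached from one another.

*Lemma 4:* Let $P\in\mathcal P_k$.

(a) If $nf(n)\ge2(\alpha+2)\log(n+1)$, then $P_{\rm o/e}(n)\le2(n+1)^{-2\alpha^{k+1}}$.

(b) If $f(n)\to0$ and $P$ is irreducible, then $P_{\rm u/e}(n)$ decays exponentially.

*Proof.* If $\hat k(x)=i>k$, then (2), (4), and $\alpha^i-\alpha^k\ge\alpha^i/2$ give

$$P(x)\le2^{-n\hat H_k(x)}\le2^{-n\hat H_i(x)}(n+1)^{-(\alpha+2)\alpha^i}.$$

By Lemma 1(a), $P(\hat k(X)=i)\le(n+1)^{-2\alpha^i}$. Summing over $i>k$ proves Part (a).

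For Part (b), we may assume $k\ge1$. For $P(x)>0$, let $\mu_x=n_x(\cdot)/n$ on $\mathcal A^{k+1}$, and put

$$D(x)=-\frac1n\log P(x)-\hat H_k(x)=\sum_{s,a}\mu_x(sa)\log\frac{\mu_x(a|s)}{P(a|s)}.$$

By Lemma 1(a), $P(D(X)\ge\eta)\le L_k2^{-n\eta}$. It therefore suffices to find $\eta>0$ such that, for large $n$, $\hat k(x)<k$ implies $D(x)\ge\eta$.

If there is no such $\eta$, compactness gives sequences $x$ of lengths tending to infinity with $\hat k(x)<k$, $D(x)\to0$, and $\mu_x\to\mu$. By continuity, $\mu(sa)=\mu(s)P(a|s)$. The marginals of $\mu$ on the first $k$ and last $k$ symbols agree, since the corresponding counts differ by at most one. Thus $\mu(s)$ is a stationary distribution on the reachable states, and by irreducibility it is positive on all of them. On the other hand, by (4),

$$0\le\hat H_{k-1}(x)-\hat H_k(x)\le\hat H_{\hat k(x)}(x)-\hat H_k(x)\le\alpha^kf(n)\to0.$$

So, under $\mu$, the first and last symbols are independent given those between them. On reachable states, $P(a|s)$ then depends on $s$ only through its last $k-1$ symbols, contradicting $P\in\mathcal P_k$. □

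Part (b) needs some assumption such as irreducibility, which is left implicit in [6, Lemma 3]. For example, the first-order source with initial state $0$, $P(1|0)=1/2$, and $P(1|1)=1$ emits the all-one sequence with probability $1/2$, and that sequence has estimated order $0$. Neither theorem below assumes irreducibility.

## III. The stochastic setting

We begin with the scheme that draws $Y$ uniformly from $\mathcal M(X)$. To state the bounds also in the form given in [6], let $\mathsf P^{(i)}_{\rm o/e}(n)$ be the largest overestimation probability among the sources $\hat P_T$, $T\in\mathcal T_i$. The logarithm of a nonpositive number is read as $-\infty$.

*Theorem 1 (Direct):* For all $n\ge1$, $k\ge0$, and $P\in\mathcal P_k$, the following hold.

(a) $Q\{y:Q(y)\ne P(y)\}\le P_{\rm u/e}(n)$.

(b) The entropies satisfy

$$H(Y|X)\ge\boldsymbol E\log|T_k(X)|-P_{\rm o/e}(n)\log(e\alpha^n),\tag{5}$$

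$$H(Y)\le H(X)+nP_{\rm u/e}(n)\log\alpha.\tag{6}$$

In particular,

$$H(Y|X)\ge\boldsymbol E\log|T_k(X)|-nP_{\rm o/e}(n)\log\alpha+\min_{i\le k}\log\big[1-L_i\,\mathsf P^{(i)}_{\rm o/e}(n)\big],\tag{7}$$

$$H(Y)\le H(X)+P_{\rm u/e}(n)\,[\,n\log\alpha-\log P_{\rm u/e}(n)\,].\tag{8}$$

(c) $I(X;Y)\le H(T_k(X))+h(P_{\rm o/e}(n))+nP_{\rm o/e}(n)\log\alpha$.

Part (a), together with (7) and (8), is exactly [6, Theorem 1]. Part (c) adds that underestimation costs nothing in mutual information.

*Proof of Theorem 1.* Put $M=\mathcal M(X)=\mathcal M(Y)$. The laws $P$ and $Q$ give each class of the scheme the same mass, and $Q$ is constant on each class. A class of estimated order at least $k$ lies in a member of $\mathcal T_k$, so $P$ is constant on it too. Hence $P$ and $Q$ can differ only on the remaining classes, whose total mass is $P_{\rm u/e}(n)$. This proves Part (a). It also proves (6), because only those classes contribute to

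$$H(Y)-H(X)=H(Y|M)-H(X|M),$$

and each contributes at most its mass times $n\log\alpha$.

For (5), note that $H(Y|X)=\boldsymbol E\log|M|$. Condition on $X\in T$, where $T\in\mathcal T_k$, and let $g_T=|T\cap G|/|T|$. With conditional probability $g_T$ we have $X\in G$, and then $|M|\ge g_T|T|$ by Lemma 3. Otherwise $|M|\ge1$. Since $|T|\le\alpha^n$ and $g\ln g\ge g-1$,

$$\boldsymbol E\big[\log|M|\ \big|\ X\in T\big]\ge g_T\log(g_T|T|)\ge\log|T|-(1-g_T)\log(e\alpha^n).$$

The average of $1-g_T$ is $P_{\rm o/e}(n)$, so averaging over $T$ gives (5).

Inequality (8) is immediate from (6). For (7), each $\hat P_T$ with $T\in\mathcal T_k$ has order at most $k$, so every sequence outside $G$ overestimates its order. By (2),

$$P_{\rm o/e}(n)=\sum_{T\in\mathcal T_k}P(T\setminus G)\le\sum_{T\in\mathcal T_k}\hat P_T(T\setminus G)\le L_k\,\mathsf P^{(k)}_{\rm o/e}(n).$$

Now (7) follows from (5) and the inequality $-u\log e\ge\log(1-u)$.

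Finally, $Y$ depends on $X$ only through $M$, so

$$I(X;Y)\le H(M)\le H(T_k(X))+H(M|T_k(X)).$$

By Lemma 3, $M$ is a function of $T_k(X)$ unless $X\notin G$. It takes at most $\alpha^n$ values, so Lemma 1(b) gives Part (c). □

Inserting Lemma 4 and (3) into Parts (a) and (c) gives the asymptotic form.

*Corollary 1:* Suppose that $f(n)\to0$ and $nf(n)\ge2(\alpha+2)\log(n+1)$. Then, uniformly in $k$ and $P\in\mathcal P_k$,

$$I(X;Y)\le H(X)-\boldsymbol E\log|T_k(X)|+O(n^{-3}).$$

If $P$ is irreducible, then $Q\{y:Q(y)\ne P(y)\}$ decays exponentially.

We turn to the converse. A general scheme is a channel $W(y|x)$ on $\mathcal A^n$ for each $n$. It may depend on $k$ but not on $\theta$, and its output law is $Q_\theta(y)=\sum_xW(y|x)P_\theta(x)$.

*Theorem 2 (Converse):* Let $\Omega\subseteq\Theta$ be open, and let the scheme $W$ satisfy

$$Q_\theta\{y:Q_\theta(y)\ne P_\theta(y)\}\le\delta_\theta(n)\qquad\text{for all }\theta\in\Omega.$$

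Put $\tau_\theta=\liminf_n\,-\frac1n\log\delta_\theta(n)$, and suppose that each $\theta\in\Omega$ has an open neighborhood $\Lambda_\theta$ with $\inf_{\theta'\in\Lambda_\theta}\tau_{\theta'}>0$. Then, for every $\theta\in\Omega$ and $X$ drawn from $P_\theta$,

$$I(X;Y)\ge H(X)-\boldsymbol E\log|T_k(X)|-o(1),$$

where the $o(1)$ term decays exponentially, at a rate that may depend on $\theta$.

This is [6, Theorem 2], with the decay of the remainder made explicit. The proof uses a single exceptional set of outputs for all parameters. Outside this set the output reveals the type of the input, and the probability of the set can be bounded at one generic parameter.

*Proof of Theorem 2.* For each $y\in\mathcal A^n$, the function $\theta\mapsto Q_\theta(y)-P_\theta(y)$ is a polynomial on $\Theta$. Let $B_n$ be the set of $y$ for which this polynomial is not identically zero. The two laws agree outside $B_n$, so $Q_\theta(B_n)=P_\theta(B_n)$ for every $\theta$.

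If $y\notin B_n$ and $W(y|x)>0$, then

$$W(y|x)P_\theta(x)\le Q_\theta(y)=P_\theta(y)\qquad\text{for all }\theta\in\Theta,$$

and Lemma 2 gives $T_k(x)=T_k(y)$. Thus $Y$ determines $T_k(X)$ unless $Y\in B_n$. Fix $\theta\in\Omega$ and put $\epsilon_n=Q_\theta(B_n)$. By Lemma 1,

$$I(X;Y)\ge I(T_k(X);Y)\ge H(T_k(X))-h(\epsilon_n)-\epsilon_n\log L_k.\tag{9}$$

In view of (3), it remains to show that $\epsilon_n$ decays exponentially.

Take $0<\tau<\inf_{\theta'\in\Lambda_\theta}\tau_{\theta'}$. The points $\theta'\in\Omega\cap\Lambda_\theta$ satisfying

$$\theta(a|s)\le2^{\tau/2}\,\theta'(a|s)\qquad\text{for all }s,a\tag{10}$$

form a neighborhood of $\theta$, which has positive volume. The nonzero polynomials above, over all $n$, are countably many, and each vanishes on a set of volume zero. So we can fix $\theta'$ in this neighborhood at which none of them vanishes. Then $B_n=\{y:Q_{\theta'}(y)\ne P_{\theta'}(y)\}$ for every $n$. By (1) and (10), for large $n$,

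$$\epsilon_n=P_\theta(B_n)\le2^{n\tau/2}P_{\theta'}(B_n)=2^{n\tau/2}Q_{\theta'}(B_n)\le2^{n\tau/2}\delta_{\theta'}(n)\le2^{-n\tau/2}.\qquad\square$$

The scheme of Corollary 1 is itself among those covered by Theorem 2. Let $\Omega$ consist of the parameters of order exactly $k$ whose transition probabilities are all positive, and let $\delta_\theta(n)=P_\theta(\hat k(X)<k)$. Lemma 4(b) gives $\tau_\theta>0$. For any $\eta>0$ and all $\theta'$ near $\theta$, we have $P_{\theta'}\le2^{n\eta}P_\theta$, so $\tau_{\theta'}\ge\tau_\theta-\eta$. Corollary 1 and Theorem 2 therefore establish that the scheme is asymptotically optimal.

The proof also gives a converse at a fixed length. Suppose that $\delta_\theta(n)\le\delta\le1/2$ throughout $\Omega$. Then $P_\theta(B_n)\le\delta$ at almost every point of $\Omega$, and by continuity at every point. Hence (9) holds with $\delta$ in place of $\epsilon_n$, and a uniform tolerance $\delta=o(1/\log n)$ already forces $I(X;Y)\ge H(T_k(X))-o(1)$.
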